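# Ordinal pattern dependence and concordance ordering: the threshold 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silbernagel and Schnurr showed that ordinal pattern dependence can decrease when two time series are made more concordant. We ask how large it has to be in order to remain at least positive. We prove that the critical value tends to $1/e$ as the pattern length grows, for serially independent as well as for weakly dependent series. Below this value, more concordance can make coincident patterns impossible. Furthermore, we give a criterion for a fixed copula, and we show that under positive quadrant dependence the least probability of coincident patterns is doubly exponentially small.

## 1. Introduction

Ordinal patterns go back to Bandt and Pompe [1]. Ordinal pattern dependence, introduced in [9], compares the probability that two time series show the same pattern of length $d$ with the value expected under independence. Positive values are read as co-movement. Limit theorems under weak dependence can be found in [10].

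In [2] it was claimed that this coefficient satisfies the axioms of Grothe et al. [3], the fifth of which demands monotonicity under concordance ordering. Silbernagel and Schnurr [12] refuted the claim by an example with $d=2$, in which more concordance takes the coefficient from $1$ to $0$. So even the qualitative statement that two series move together can be lost. This raises a question: *how large must ordinal pattern dependence be in order to stay positive in every more concordant model?*

We have not found this question in the literature. The closest results concern i.i.d. observations. There, Kendall's tau respects concordance ordering [13], and many rank statistics are stochastically monotone under a stronger ordering [11]. The probability of coincident patterns is the density of an increasing pattern in a permuton. For $d=3$ its exact relation to Kendall's tau was determined in [4]. Combining Kendall's tau with classical clique inequalities shows that the value $e^{-1/2}$ is large enough (Remark 4.5).

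We show that the critical value tends to $1/e$, and that this limit is the same for a whole range of weakly dependent series. Section 3 provides the examples behind the lower bound. It also shows that some restriction on serial dependence is needed. In Section 4 we prove the matching upper bound. In Section 5 we fix the copula and show that, up to a borderline case, its diagonal decides the question for long patterns.

## 2. Preliminaries

Let $Z=(Z_t)_{t\in\mathbb N}$, $Z_t=(X_t,Y_t)$, be stationary with continuous marginal distributions. Applying the marginal distribution functions almost surely changes no pattern, so we take $X_t$ and $Y_t$ uniform on $[0,1]$. We denote the law of $Z_1$ by $\mu$ and its copula by $C$. Starred symbols refer to a second series $Z^*$.

For $d\ge2$ put $\mathbf X=(X_1,\dots,X_d)$ and $\mathbf Y=(Y_1,\dots,Y_d)$. The *ordinal pattern* $\Pi(\mathbf x)\in S_d$ is the vector of ranks of $\mathbf x$, with ties broken by the index.

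**Definition 2.1.** Let
$$p_d(Z)=\Pr(\Pi(\mathbf X)=\Pi(\mathbf Y)),\qquad q_d(Z)=\sum_{\pi\in S_d}\Pr(\Pi(\mathbf X)=\pi)\Pr(\Pi(\mathbf Y)=\pi).$$
If $q_d<1$, the *ordinal pattern dependence* is $\operatorname{OPD}_d=(p_d-q_d)/(1-q_d)$.

Note that $\operatorname{OPD}_d\le p_d$. For an i.i.d. series we write $p_d(C)$ and $\operatorname{OPD}_d(C)$. In this case $q_d=1/d!$, and $p_d(C)$ is the probability that $d$ independent points with law $\mu$ form a *chain*, that is, can be arranged to increase in both coordinates.

**Definition 2.2.** We write $Z\preccurlyeq_d Z^*$ if $\mathbf X\overset{D}{=}\mathbf X^*$, $\mathbf Y\overset{D}{=}\mathbf Y^*$, and the distribution function and survival function of $(\mathbf X,\mathbf Y)$ are pointwise at most those of $(\mathbf X^*,\mathbf Y^*)$.

This is the hypothesis of the fifth axiom. It implies $C\le C^*$. For i.i.d. series the converse holds as well, since the functions in question factorize.

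**Definition 2.3.** For $K\ge1$ and $0<r\le1$, let $\mathcal T=\mathcal T(K,r)$ be the class of series with the following properties.

- **(T1)** The coefficients of absolute regularity satisfy $\beta(\ell)\le Ke^{-r\ell}$.
- **(T2)** $\Pr(Z_s\in B,\,Z_t\in B)\le K\mu(B)^{1+r}$ for all $s\ne t$ and all Borel sets $B$.
- **(T3)** For all $n$ and all Borel sets $E$, the law $P_n$ of $(Z_1,\dots,Z_n)$ satisfies
$$P_n(E)\le K^n\mu^{\otimes n}(E)^r\quad\text{and}\quad\mu^{\otimes n}(E)\le K^nP_n(E)^r.$$

The *sign threshold* of the class is
$$\theta_d(\mathcal T)=\sup\{\operatorname{OPD}_d(Z):\ Z,Z^*\in\mathcal T,\ Z\preccurlyeq_dZ^*,\ \operatorname{OPD}_d(Z^*)\le0\}.$$

If the fifth axiom held, the threshold would be $0$.

The three conditions place no restriction on the copula. The class $\mathcal T(1,1)$ consists of all i.i.d. series and is contained in every other class. For suitable constants, the conditions hold for Markov chains whose transition density with respect to the stationary law lies between two positive numbers. They also hold for stationary Gaussian vector autoregressions with nonsingular noise, where (T2) follows from hypercontractivity and (T3) from Hölder's inequality. They pass from any process $(V_t)$ to any measurable image $(g(V_t))$ with the same constants.

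We use two elementary facts.

- **(F1)** The joint law of $m+1$ blocks of observations, at time distances at least $\ell$, is within $m\beta(\ell)$ of the product of their laws in total variation. This follows from the triangle inequality.
- **(F2)** Let $h>0$. A bounded set of reals with outer Lebesgue measure greater than $dh$ contains $d+1$ points at mutual distances at least $h$. Otherwise, greedy selection from the left would cover it by $d$ intervals of length $h+\varepsilon$, for every $\varepsilon>0$.

## 3. Two counterexamples

As in [12, Example 3.1], we increase concordance on a coarse scale and reverse the order on a fine scale.

Fix $k\ge2$ and a partition of the time axis into blocks. Let $\xi_t$ be uniform on $\{0,\dots,k-1\}$, constant within blocks and independent across blocks. Put $\eta_t=\xi_t+1 \bmod k$. Let $(U_t)$ be i.i.d. uniform on $[0,1]$ and independent of $(\xi_t)$. Define
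$$X_t=X_t^*=\frac{\xi_t+U_t}{k},\qquad Y_t=\frac{\eta_t+U_t}{k},\qquad Y_t^*=\frac{\xi_t+1-U_t}{k}.$$

**Lemma 3.1.** *We have $Z\preccurlyeq_dZ^*$ for every $d$. This remains true if the partition is first drawn at random.*

*Proof.* The four component processes have the same law. Orthant probabilities multiply over blocks and average over partitions, so it suffices to treat one block.

Let $A$, $B$ and $B^*$ be the events that, throughout the block, $X_t\le x_t$, $Y_t\le y_t$ and $Y_t^*\le y_t$, respectively. Then $\Pr(B)=\Pr(B^*)$. There are $i,j\in\{0,\dots,k-1\}$ such that, up to null sets,
$$\{\xi<i\}\subset A\subset\{\xi\le i\},\quad\{\eta<j\}\subset B\subset\{\eta\le j\},\quad\{\xi<j\}\subset B^*\subset\{\xi\le j\}.$$

- If $i\ne j$, then $A$ and $B^*$ are nested. Hence $\Pr(A\cap B^*)=\min\{\Pr(A),\Pr(B)\}\ge\Pr(A\cap B)$.
- If $i=j<k-1$, then $\Pr(A\cap B)\le\Pr(\xi\le i,\eta\le i)=i/k\le\Pr(A\cap B^*)$.
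- If $i=j=k-1$, then the complements of $A$ and $B$ are disjoint. Hence $\Pr(A\cap B)=\Pr(A)+\Pr(B)-1\le\Pr(A\cap B^*)$.

For the survival functions, apply $x\mapsto1-x$ to all variables. This replaces the shift $+1$ by $-1$, and the three cases are unchanged. ∎

**Example 3.2.** Let all blocks have length one, so that both series are i.i.d. The law $\mu$ is carried by two increasing segments of masses $1-1/k$ and $1/k$, and any two points from different segments are discordant. The starred observations form a chain exactly when the $\xi_t$ are distinct. Thus
$$p_d(Z)=\Big(1-\frac1k\Big)^d+k^{-d},\qquad p_d(Z^*)=\prod_{j=1}^{d-1}\Big(1-\frac jk\Big).\tag{3.1}$$
For $d\ge3$ choose $k=d-1$. Then $p_d(Z^*)=0$, whereas $\operatorname{OPD}_d(Z)=1/e+O(1/d)$. Therefore, for every class $\mathcal T$,
$$\theta_d(\mathcal T)\ge 1/e-O(1/d).\tag{3.2}$$
For $d=3$ the coefficient falls from $1/10$ to $-1/5$.

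Note that these two series may be realized independently of each other. Then all conditional distribution and survival functions in [12, Theorem 4.1] equal the unconditional ones, and both sets of hypotheses of that theorem hold. Its monotonicity statement therefore fails for $d\ge3$, and it cannot be used to answer our question.

**Example 3.3.** Now take the blocks from a stationary renewal process with lengths $2$ and $3$, each of probability $1/2$. The renewal process is driven by a finite, irreducible, aperiodic Markov chain. Hence both series satisfy (T1) with constants independent of $k$.

For $d\ge3$, every window contains two times from the same block, so $p_d(Z^*)=0$. On the other hand, the unstarred patterns coincide if no $\xi_t$ in the window equals $k-1$. Since $\Pr(X_1<X_2)=1/2$, we have $q_d(Z)\le1/2$, and thus $\operatorname{OPD}_d(Z)\ge1-2d/k$. Letting $k\to\infty$ shows that under (T1) alone, with these constants, the threshold equals $1$.

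## 4. Positivity above the threshold

We now show that Example 3.2 is asymptotically the worst case.

**Theorem 4.1.** *For every class $\mathcal T=\mathcal T(K,r)$,*
$$\lim_{d\to\infty}\theta_d(\mathcal T)=\frac1e .$$
*More precisely, the following hold.*

*(a) For every $\alpha>1/e$ there are $c>0$ and $d_0$, depending only on $\alpha,K,r$, such that for all $d\ge d_0$ and all $Z,Z^*\in\mathcal T$ with $C\le C^*$,*
$$\operatorname{OPD}_d(Z)\ge\alpha\quad\Longrightarrow\quad\operatorname{OPD}_d(Z^*)\ge c^d .$$

*(b) For i.i.d. series, $\theta_d(\mathcal T(1,1))=1/e+O((\log d)/d)$.*

Note that (a) needs only the ordering of the copulas at a single time, and that the series may depend on $d$. The exponential order of its conclusion cannot be improved for any $\alpha<1$. Indeed, take $k=Md$ in (3.1) with a large integer $M$. Then $\operatorname{OPD}_d(Z)\ge\alpha$, while $p_d(Z^*)\le e^{-(d-1)/(2M)}$.

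The proof rests on a property of copulas that is inherited by all larger copulas. For $z=(u,v)\in[0,1]^2$ put
$$a(z)=C(u,v),\qquad b(z)=u+v-C(u,v).$$
Thus $a(z)$ is the mass of $[0,u]\times[0,v]$, and $1-b(z)$ is the mass of $(u,1]\times(v,1]$. We call $z_0,\dots,z_d$ a *ladder* for $C$ if all its *gaps* $g_i=a(z_i)-b(z_{i-1})$ are positive.

**Lemma 4.2.** *If $C$ has a ladder with gaps $g_1,\dots,g_d$, then $p_d(C^*)\ge d!\,g_1\cdots g_d$ for every copula $C^*\ge C$.*

*Proof.* Write $z_i=(u_i,v_i)$. The rectangle $R_i=(u_{i-1},u_i]\times(v_{i-1},v_i]$ is the intersection of the lower quadrant at $z_i$ and the upper quadrant at $z_{i-1}$. Both quadrants have at least as much mass under $\mu^*$ as under $\mu$. Hence
$$\mu^*(R_i)\ge a(z_i)+(1-b(z_{i-1}))-1=g_i>0.$$
In particular, the $z_i$ increase in both coordinates. A sample with one point in each $R_i$ is a chain, and it has probability $d!\prod_i\mu^*(R_i)$. ∎

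Next we show that, in the absence of a ladder, a few observations already exclude a set of mass almost $1/d$ for all later ones. This way of exposing a sample is in the spirit of the container method of Kleitman and Winston [5]. Let
$$D(z)=\{(u',v'):(u'-u)(v'-v)<0\}$$
be the set of points discordant with $z=(u,v)$.

**Lemma 4.3.** *Let $0<\gamma<1$, and suppose that $C$ has no ladder $z_0,\dots,z_d$ with all gaps at least $\gamma/d$. Let $W_1,W_2,\dots$ be random points, and put $B_0=\emptyset$ and $B_m=D(W_1)\cup\dots\cup D(W_m)$. Assume that*
$$\Pr(W_{m+1}\in A\mid W_1,\dots,W_m)\ge\mu(A\setminus B_m)$$
*for all $m\geq 0$ and all Borel sets $A$. Then $\sigma_m=\big(1-\gamma-(d+1)\mu(B_m)\big)^+$ satisfies*
$$\mathbb E\,\sigma_m\le\frac8{m+8}.$$

*Proof.* Let $B$ be a Borel set with $\sigma:=1-\gamma-(d+1)\mu(B)>0$. Put $\nu=\mu(\cdot\setminus B)$ and $\delta=\sigma/(4d)$. We claim that
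$$\nu\{z:\nu(D(z))>\delta\}\ge\sigma/2.\tag{4.1}$$
Suppose not. Then $G=\{z:\nu(D(z))\le\delta\}$ satisfies $\nu(G)>dh$, where
$$h=\frac{1-\mu(B)-\sigma/2}{d}>0.$$
The function $F(u)=\nu([0,u]\times[0,1])$ is continuous. Therefore $(u,v)\mapsto F(u)$ carries $\nu$ to Lebesgue measure on $[0,1-\mu(B)]$, and the image of $G$ has outer measure greater than $dh$. By (F2) there are $z_0,\dots,z_d\in G$ with $F(u_i)-F(u_{i-1})\ge h$.

Horizontal and vertical lines have mass zero. So for $z=(u,v)\in G$,
$$a(z)\ge F(u)-\delta,\qquad 1-b(z)\ge1-\mu(B)-F(u)-\delta .$$
Consequently,
$$a(z_i)-b(z_{i-1})\ge h-2\delta-\mu(B)=\frac{1-(d+1)\mu(B)-\sigma}{d}=\frac\gamma d .$$
This is a ladder of the excluded kind, which proves (4.1).

On $\{\sigma_m>0\}$ apply (4.1) to $B=B_m$. With conditional probability at least $\sigma_m/2$ we have $\mu(B_{m+1})\ge\mu(B_m)+\sigma_m/(4d)$, and then $\sigma_{m+1}\le3\sigma_m/4$. In any case $\sigma_{m+1}\le\sigma_m$. Thus
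$$\mathbb E(\sigma_{m+1}\mid W_1,\dots,W_m)\le\sigma_m-\sigma_m^2/8 .$$
By Jensen's inequality, $x_m=\mathbb E\sigma_m$ satisfies $x_{m+1}\le x_m-x_m^2/8$. Hence $1/x_{m+1}\ge1/x_m+1/8$ as long as $x_{m+1}>0$. Since $x_0\le1$, the assertion follows. ∎

Serial dependence is handled by the usual blocking argument of extreme value theory (cf. [6, Chapter 3]). We include it because we need uniformity.

**Lemma 4.4.** *There are numbers $\varepsilon_n\to0$, depending only on $K$ and $r$, such that for all $Z\in\mathcal T$ and all Borel sets $B$,*
$$\Pr(Z_1,\dots,Z_n\notin B)\le\exp(-\min\{n\mu(B),1\})+\varepsilon_n .$$

*Proof.* Since $\mu$ has no atoms, we may shrink $B$ and assume $x:=\mu(B)\le1/n$. Put $w=\lceil n^{r/2}\rceil$, $\ell=\lceil n^{r/4}\rceil$ and $N=\lfloor n/(w+\ell)\rfloor$. The window contains $N$ blocks of length $w$ at distances at least $\ell$.

By Bonferroni's inequality and (T2), each block visits $B$ with probability at least
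$$wx-Kw^2x^{1+r}\ge wx(1-Kwn^{-r}).$$
By (F1) and (T1), the probability of no visit is at most
$$\exp\big(-Nwx(1-Kwn^{-r})\big)+nKe^{-r\ell}.$$
Here $Nw/n\to1$, $wn^{-r}\to0$ and $ne^{-r\ell}\to0$. As $nx\le1$, the bound is $e^{-nx}+o(1)$ uniformly in $x$. ∎

*Proof of Theorem 4.1.* (a) Choose $\gamma\in(0,1)$ with $e^{-1+\gamma}<\alpha$. Suppose that $C$ has no ladder $z_0,\dots,z_d$ with all gaps at least $\gamma/d$. Put $m=\lfloor d^{1/3}\rfloor$ and $n=d-m^2$.

If the patterns coincide, none of the last $n$ observations is discordant with any of $Z_1,Z_{1+m},\dots,Z_{1+(m-1)m}$. By (F1), at a cost of $m\beta(m)$, we may replace these $m$ points by independent points $W_1,\dots,W_m$ with law $\mu$ that are also independent of the last $n$ observations. In the notation of Lemma 4.3,
$$\min\{n\mu(B_m),1\}\ge\frac n{d+1}(1-\gamma-\sigma_m).$$
Since $e^x\le1+2x$ on $[0,1]$, Lemmas 4.3 and 4.4 yield
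$$p_d(Z)\le\exp\Big(-\frac{n(1-\gamma)}{d+1}\Big)\Big(1+\frac{16}{m+8}\Big)+\varepsilon_n+mKe^{-rm}.$$
The right-hand side does not depend on $Z$ and tends to $e^{-1+\gamma}<\alpha$. So for large $d$, the assumption $p_d(Z)\ge\operatorname{OPD}_d(Z)\ge\alpha$ forces such a ladder to exist.

Lemma 4.2 then gives $p_d(C^*)\ge d!\,(\gamma/d)^d\ge(\gamma/e)^d$. Applying (T3) to $Z^*$, we obtain
$$p_d(Z^*)\ge\Big(\frac\gamma{eK}\Big)^{d/r},\qquad q_d(Z^*)\le\max_\pi\Pr(\Pi(\mathbf X^*)=\pi)\le\frac{K^d}{(d!)^r}.$$
The second bound decays faster than any exponential. With $c=\frac12(\gamma/(eK))^{1/r}$, we conclude that $\operatorname{OPD}_d(Z^*)\ge p_d(Z^*)-q_d(Z^*)\ge c^d$ for large $d$. This proves (a). Together with (3.2), it proves the limit.

(b) Let $d\ge8$ and $\gamma=e^2/d$. Suppose that $C\le C^*$ and $\operatorname{OPD}_d(C^*)\le0$. Since $d!\,(\gamma/d)^d>1/d!$, Lemma 4.2 excludes a ladder with all gaps at least $\gamma/d$.

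This time draw $W_{m+1}$ from $\mu$ conditioned on the complement of $B_m$, or from $\mu$ itself if $\mu(B_m)=1$. Lemma 4.3 applies. Almost surely, an i.i.d. sample is a chain exactly when each point avoids the discordance sets of its predecessors. Integrating one point at a time gives
$$p_d(C)=\mathbb E\prod_{m=0}^{d-1}(1-\mu(B_m))\le\exp\Big(-\frac{d(1-\gamma)}{d+1}\Big)\,\mathbb E\,e^{S},\qquad S=\frac1{d+1}\sum_{m=0}^{d-1}\sigma_m .$$
As $0\le S\le1$, Lemma 4.3 gives $\mathbb Ee^S\le1+2\,\mathbb ES=1+O((\log d)/d)$. Hence $\operatorname{OPD}_d(C)\le1/e+O((\log d)/d)$. The lower bound is (3.2). ∎

**Remark 4.5.** For comparison, we record what follows from known results in the i.i.d. case. Chains are the cliques of the graph of concordant pairs. The Kruskal–Katona and Moon–Moser inequalities (see [7]) state that
$$p_d\le p_2^{d/2},\qquad\text{and}\qquad p_d\ge\prod_{j=1}^{d-1}\big(1-j(1-p_2)\big)\quad\text{if } p_2\ge1-\tfrac1{d-1}.$$
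Moreover, $p_2=(1+\tau)/2$ is monotone in $C$ by [13]. So $p_d(C)>(1-1/d)^{d/2}$ implies $p_d(C^*)>d!/d^d\ge1/d!$. This gives $\theta_d(\mathcal T(1,1))<e^{-1/2}$ for every $d$. We do not know whether $\theta_d(\mathcal T(1,1))\le1/e$ holds for every $d$.

## 5. The case of a fixed copula

In this section all series are i.i.d. A fixed copula may keep all larger copulas positive even when its own coefficient is small. Whether it does depends on how closely its diagonal approaches that of the comonotone copula. Put
$$\varphi(t)=t-C(t,t),\qquad\lambda(\delta)=\operatorname{Leb}\{t\in[0,1]:\varphi(t)\le\delta\}.$$

**Theorem 5.1.** *(a) If $\lambda(\delta)\ge9\sqrt\delta$ for all small $\delta>0$, then there is $d_0$ such that $\operatorname{OPD}_d(C^*)>0$ for all $C^*\ge C$ and all $d\ge d_0$.*

*(b) If $\lambda(\delta)\le\sqrt\delta/12$ for all small $\delta>0$, then there is a single copula $C^*\ge C$ with $\operatorname{OPD}_d(C^*)<0$ for all large $d$.*

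Thus the critical order is $\sqrt\delta$. The constants have not been optimized.

For (b) we use ordinal sums of the countermonotone copula (cf. [8]), also called layered permutons. Take intervals $J\subset[0,1]$, the *layers*, with disjoint interiors and lengths $s_1\ge s_2\ge\cdots$ of sum one. Spread the mass $|J|$ uniformly over the antidiagonal of each square $J^2$. The resulting copula $L$ satisfies
$$L(u,v)=\max\{s,\,u+v-t\}\quad\text{on }J^2=[s,t]^2,$$
and $L(u,v)=\min\{u,v\}$ outside these squares. Hence $C\le L$ has to be checked on the squares only. A sample is a chain exactly when its points lie in different layers, so
$$p_d(L)=d!\,\Sigma_d,\qquad\Sigma_d=\sum_{j_1<\dots<j_d}s_{j_1}\cdots s_{j_d}.$$
In particular, $\operatorname{OPD}_d(L)<0$ if and only if $(d!)^2\Sigma_d<1$.

*Proof of Theorem 5.1.* (a) Let $\delta=e^2/d^2$ with $d$ large. Then $\lambda(\delta)\ge9e/d>3d\delta$. By (F2) there are $t_0<\dots<t_d$ with $\varphi(t_i)\le\delta$ and $t_i-t_{i-1}\ge3\delta$. We have $a(t,t)=t-\varphi(t)$ and $b(t,t)=t+\varphi(t)$, so the points $(t_i,t_i)$ form a ladder with gaps at least $\delta$. Lemma 4.2 gives $p_d(C^*)\ge d!\,\delta^d>1/d!$.

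(b) The function $\varphi$ is 1-Lipschitz, vanishes at $0$, and by assumption is positive almost everywhere. As layers take the maximal closed dyadic intervals $J$ with $|J|\le\min_J\varphi$. They cover $\{\varphi>0\}$. On $J^2=[s,t]^2$ we have
$$C(u,v)\le t-\varphi(t)\le s\le L(u,v),$$
so $C\le L$.

By maximality, the dyadic parent of $J$ contains a point with $\varphi<2|J|$. Hence $\varphi\le4|J|$ on $J$. For large $i$, the number of layers of length $2^{-i}$ is therefore at most $2^i\lambda(4\cdot2^{-i})\le2^{i/2}/6$. Summing over $i$ gives $j\le0.57\,s_j^{-1/2}+O(1)$. Thus $s_j\le(0.6/j)^2$ for all $j$ beyond some $j_0$.

For $x>0$, the product formula for $\sinh$ yields
$$\Sigma_d\,x^d\le\prod_j(1+s_jx)\le(1+x)^{j_0}e^{0.6\pi\sqrt x}.$$
Taking $x=d^2$, we find
$$(d!)^2\Sigma_d\le(d!/d^d)^2(1+d^2)^{j_0}e^{0.6\pi d}.$$
This tends to zero by Stirling's formula, because $0.6\pi<2$. ∎

**Example 5.2.** Suppose that $C(t,t)<t$ on $(0,1)$ and that both tail dependence coefficients exist and are less than one. Then $\varphi(t)\ge c\min\{t,1-t\}$ for some $c>0$, so $\lambda(\delta)=O(\delta)$ and (b) applies. This covers the Gaussian, Student, Clayton, Gumbel and Frank copulas, however strong the dependence, apart from the comonotone limit. In contrast, (a) applies whenever $\varphi(t)=o(t^2)$ as $t\to0$.

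**Example 5.3.** The copulas above $C(u,v)=uv$ are the positively quadrant dependent ones. We show that one of them has negative ordinal pattern dependence for every $d\ge4$, and that
$$8^{-2^{\lceil d/2\rceil+2}}\le\inf_{C^*\ge C}p_d(C^*)\le6d\cdot12^{-2^{\lfloor d/2\rfloor-1}}.\tag{5.1}$$
The least probability of coincident patterns is thus $\exp(-\Theta(2^{d/2}))$, compared with $1/d!$ under independence.

Put $t_0=1/4$ and $t_{j+1}=t_j^2/3$, so that $t_j=3\cdot12^{-2^j}$. As layers take $[1/4,3/4]$, the intervals $[t_{j+1},t_j]$, and their mirror images under $t\mapsto1-t$. Each layer $[s,t]$ satisfies $((s+t)/2)^2\le s$, a condition invariant under mirroring. On $[s,t]^2$, with $w=(u+v)/2$, this gives
$$uv\le w^2\le\max\{s,2w-t\}=L(u,v).$$
The second inequality is immediate for $w\le(s+t)/2$. On $[(s+t)/2,t]$ it follows by convexity from the two endpoints. Hence $L\ge C$.

Let $T_d=\sum_{j>d}s_j$. Then $T_{2j+1}=2t_j$, $T_{2j+2}=t_j+t_{j+1}$ and $\Sigma_{d+1}\le T_d\Sigma_d$. The three longest layers have lengths $1/2$, $11/48$ and $11/48$, and $T_3=1/24$. Sorting the terms of $\Sigma_4$ by how many of these three they contain gives
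$$\Sigma_4\le\frac{121}{4608}T_3+\frac{649}{2304}\cdot\frac{T_3^2}2+\frac{23}{24}\cdot\frac{T_3^3}6+\frac{T_3^4}{24}<0.0014<\frac1{(4!)^2}.$$
Moreover, $(d+1)^2T_d<1$ for $d\ge4$, since $25(t_1+t_2)<1$ and $2(2j+3)^2t_j<1$ for $j\ge2$. By induction, $\operatorname{OPD}_d(L)<0$ for all $d\ge4$. A chain of $d$ points has a point outside the $d-1$ longest layers. So $p_d(L)\le d\,T_{d-1}$, which gives the upper bound in (5.1).

For the lower bound put $x_0=1/2$ and $x_{j+1}=x_j^2/4$, so that $x_j=4\cdot8^{-2^j}$. Let $n=\lceil d/2\rceil$. The diagonal points with coordinates
$$x_n<\dots<x_1<\tfrac12<1-x_1<\dots<1-x_n$$
form a ladder for $C$. For each $0\le j<n$ it has two gaps equal to
$$x_j^2-2x_{j+1}+x_{j+1}^2\ge8^{-2^{j+1}}.$$
Lemma 4.2 gives $p_d(C^*)\ge p_{2n}(C^*)\ge8^{-2^{n+2}}$ for all $C^*\ge C$, which completes the proof of (5.1).

## References

[1] C. Bandt and B. Pompe. Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* 88:174102, 2002.

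[2] A. Betken, H. Dehling, I. Nüßgen and A. Schnurr. Ordinal pattern dependence as a multivariate dependence measure. *J. Multivariate Anal.* 186:104798, 2021.

[3] O. Grothe, J. Schnieders and J. Segers. Measuring association and dependence between random vectors. *J. Multivariate Anal.* 123:96–110, 2014.

[4] R. Kenyon, D. Král', C. Radin and P. Winkler. Permutations with fixed pattern densities. *Random Structures Algorithms* 56:220–250, 2020.

[5] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41:167–172, 1982.

[6] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[7] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[8] R. B. Nelsen. *An Introduction to Copulas*, 2nd edition. Springer, 2006.

[9] A. Schnurr. An ordinal pattern approach to detect and to model leverage effects and dependence structures between financial time series. *Statist. Papers* 55:919–931, 2014.

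[10] A. Schnurr and H. Dehling. Testing for structural breaks via ordinal pattern dependence. *J. Amer. Statist. Assoc.* 112:706–720, 2017.

[11] B. F. Schriever. An ordering for positive dependence. *Ann. Statist.* 15:1208–1214, 1987.

[12] A. Silbernagel and A. Schnurr. Ordinal pattern dependence and multivariate measures of dependence. arXiv preprint, 2024.

[13] A. H. Tchen. Inequalities for distributions with given marginals. *Ann. Probab.* 8:814–827, 1980.
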